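\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dom}{\;\&\;}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Prem}{\mathrm{Prem}}
\newcommand{\Small}{\mathrm{Small}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\eps}{\varepsilon}

\title{A Complete Calculus for Robust Probability Bounds in Stochastic Differential Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Calculus for Robust Probability Bounds}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Stochastic Differential Dynamic Logic of Roberts, Kopylov and Nogin, nondeterministic choices may depend on the whole sample path. The usual supermartingale rule is unsound under this reading. We give a sound calculus with decidable side conditions for a two-valued polynomial version of the logic, and prove it complete for strict lower bounds on the probability of robust properties of compact initial sets. These properties may nest safety and reachability to any depth. Their atoms, and the constraints in their reachability modalities, are open. In safety modalities, tests are closed and evolution domains are compact. A loop there either makes boundedly many iterations, or switches freely between equations with a common diffusion coefficient, in which case its limit runs must also be safe. The main new axiom lets a differential invariant carry a little noise at the cost of a little probability. We also give a planar equation for which no exact closed invariant confines a disc of initial states, whatever smooth finite-dimensional comparison system is added. Finally, no effective calculus is complete once loops may switch freely between diffusion coefficients.
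\keywords{Stochastic reasoning \and Dynamic logic \and Completeness \and Hybrid systems \and Stochastic flows}
\end{abstract}

\section{Introduction}
A safety argument for a cyber-physical system has to deal with two kinds of uncertainty. Some of it is noise with a known law. The rest consists of choices, made by an environment or by a controller that is not yet designed, about which we would like to assume nothing. Differential Dynamic Logic (dDL) handles the second kind~\cite{Pla17}, and much is known about what its calculus can prove. It is complete for semialgebraic invariants~\cite{PT20}, for open properties of compact initial value problems~\cite{PQ25}, and for robust reachability properties of hybrid systems~\cite{AP26}.

Stochastic Differential Dynamic Logic (SDL) adds noise in the form of stochastic differential equations~\cite{Pla11}. Roberts, Kopylov and Nogin~\cite{RKN21} combined it with true nondeterminism. They evaluate a modality separately on every sample path, so a safety bound in their logic holds even against an adversary who knows the future of the noise. Their calculus has one rule that bounds probabilities for such equations. It is based on Doob's inequality and has semantic side conditions. As a next step they propose further rules, drawn from concentration and comparison inequalities, that need few conditions of this kind. The underlying question is which rules are enough. To our knowledge, no completeness theorem was known for either version of SDL.

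Each of the two natural approaches meets an obstacle. Supermartingale arguments fail because the adversary can pick, out of several martingales, the one that is going to rise. This already refutes the rule of~\cite{RKN21} (Section~\ref{sec:doob}). Pathwise invariants are immune to foresight, but they must be exactly tangent to the noise, and there may be no useful ones.

In this work, we answer the question for robust properties with polynomial data. We apply the supermartingale rule only to iterated integrals of the noise, which no choice can influence. We connect these to the program state by \emph{approximate} differential invariants. If the noise part of an invariant is smaller than $\eps$, together with two derivatives, then the invariant holds up to a fixed margin, for all choices at once, except with probability $M\eps$. The constant $M$ is computed from the program and does not depend on the invariant. We prove the following.
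\begin{itemize}
\item The calculus is sound, and its side conditions are decidable (Theorem~\ref{thm:sound}).
\item If a strict formula is robustly true on a compact initial set with probability greater than $p$, then the bound $p$ is derivable (Theorem~\ref{thm:complete}). Strict formulas have open atoms, open constraints in diamonds, and closed tests and compact domains in boxes. Robust truth is ordinary truth when the loops in boxes make boundedly many iterations. It also covers unbounded switching between equations with a common diffusion coefficient, provided that limit runs are safe.
\item For one planar equation with cubic coefficients, closed pathwise invariants cannot confine a disc of initial states, even with the help of an arbitrary smooth finite-dimensional comparison system (Theorem~\ref{thm:exact}).
\item If a loop may switch freely between different diffusion coefficients, no sound effective calculus is complete, even for affine equations on a compact domain (Theorem~\ref{thm:undec}).
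\end{itemize}

The closest deterministic result is that of Abou El Wafa and Platzer~\cite{AP26}, whose boxes are loop-free. We take from them the idea of a strict fragment and of a completeness proof by compactness. For a single stochastic equation without nondeterminism, Xue~\cite{Xue26} proves that the barrier certificates of~\cite{PJP07} have a polynomial converse for strict finite-horizon bounds. The first half of our Lemma~\ref{lem:tubes} is a statement of that type. Bahari Kordabad et al.~\cite{BMMS26} give complete certificates for almost-sure temporal properties of a single equation, in the form of Borel functions constrained through a transition kernel. Our Lemma~\ref{lem:barrier} is a variant of the deterministic converse barrier theorems~\cite{Rat18}. Choices that anticipate the noise are studied in pathwise stochastic control, where removing the noise by its flow is standard~\cite{BM07}, and where control of the diffusion coefficient is known to be degenerate~\cite{DFG17,AC20}. Approximation by iterated integrals is a basic idea of rough path theory; see for instance~\cite{KLP20}.

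Section~\ref{sec:background} recalls what we need about stochastic flows. Sections~\ref{sec:syntax} and~\ref{sec:semantics} define the language and its meaning. The calculus is presented in Sections~\ref{sec:pathwise} and~\ref{sec:distribution}. Section~\ref{sec:complete} proves completeness, Section~\ref{sec:limits} gives the two negative results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{sec:appendix}.

\section{Background}\label{sec:background}
We work on a complete probability space with an $m$-dimensional Brownian motion $W$ and, independently of it, IID variables $U_0,U_1,\dots$ that are uniform on $[0,1]$. The filtration is generated by $W$ and the $U_k$, which are known at time~$0$. We put $W^0_t=t$.

\subsection{Stochastic Flows}
The facts in this subsection come from~\cite[Chapters~3 and~4]{Kun90}. An \emph{It\^o field} is a random field
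\[
u_t(x)=u_0(x)+\int_0^t f_s(x)\,ds+\sum_{j=1}^m\int_0^t h_{j,s}(x)\,dW^j_s
\]
with $u_0$ smooth, whose \emph{coefficients} $f,h_j$ are adapted and continuous in $s$ with values in $C^\infty$. Such integrals, stopped or not, have versions that are smooth in $x$ and can be differentiated under the integral sign. The It\^o--Wentzell formula computes $u_t(X_t)$ for an It\^o process $X$.

Let $Q_N=[-N,N]^n$. Fix computable smooth cutoffs $\chi_N$ that equal $1$ near $Q_N$ and are supported in the interior of $Q_{N+1}$. For polynomial $b(t,x)$ and $\sigma(t,x)$, the equation $dx=\chi_Nb\,dt+\chi_N\sigma\,dW$ has a flow of smooth diffeomorphisms. Thus, outside one null set, its solutions exist for all initial times and points, depend continuously on them, and compose. Flows for different $N$ agree along paths that stay in the smaller cube. This holds for rational initial data by pathwise uniqueness, and then for all initial data by continuity. We call such a path a \emph{solution} of $dx=b\,dt+\sigma\,dW$.

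Let $\Phi_t$ be the flow of $dx=\chi_N\sigma\,dW$ from time $0$, and let $J_t=D\Phi_t$. Both $\Phi_t$ and $\Phi_t^{-1}$ are It\^o fields, and both preserve $Q_{N+1}$ and fix its complement. By the It\^o--Wentzell formula and continuity, the solutions of the cut-off equation are exactly the paths $\Phi_t(\xi_t)$ with
\begin{equation}\label{eq:ode}
\dot\xi=a(t,\xi),\qquad a(t,\xi):=J_t(\xi)^{-1}(\chi_Nb)(t,\Phi_t(\xi)).
\end{equation}
For each sample path, $a$ is continuous, vanishes outside $Q_{N+1}$, and is Lipschitz in $\xi$ uniformly for bounded $t$. Note that $\Phi$ does not depend on $b$.

\subsection{Iterated Integrals}
For words $w$ over $\{0,\dots,m\}$, let $I_\emptyset=1$ and $I_{wj}(t)=\int_0^tI_w\,dW^j$. A finite family of these integrals that is closed under prefixes solves an affine equation and never explodes.

\section{Syntax}\label{sec:syntax}
We leave out the definite descriptions and uninterpreted symbols of~\cite{RKN21}, so our logic is two-valued. We use tests in place of conditionals, and we add quantifiers, a clock and a universal modality. The dimensions $n,m\geq1$ are arbitrary.

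\subsection{Terms}
A \emph{term} is a polynomial with rational coefficients in the clock $t$, the variables $x=(x_1,\dots,x_n)$, and the \emph{noise symbols} $U_k$ and $I_w$ ($w\neq\emptyset$). An expression is \emph{plain} if it contains no noise symbols. A \emph{noise term} is a term without $x$.

Given an equation $dx=b\,dt+\sigma\,dW$, adjoin $dU_k=0$ and $dI_{wj}=I_w\,dW^j$. It\^o's formula for the joint system assigns to each term $\theta$ its \emph{differentials} $d_t\theta$ and $d_{B,j}\theta$. These are the terms for which
$d\theta=d_t\theta\,dt+\sum_{j=1}^m d_{B,j}\theta\,dW^j$.

\subsection{Stochastic Hybrid Programs}
\[
\alpha,\beta::=x_i:=\theta\mid x_i:=*\mid{?H}\mid dx=b\,dt+\sigma\,dW\dom H\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*
\]
Here $\theta$, the vector $b$ and the $n\times m$ matrix $\sigma$ are plain, and $H$ is a plain first-order formula. We identify such a formula with the subset of $[0,\infty)\times\R^n$ that it defines, and call it open, closed or compact accordingly. These properties are decidable, and quantifiers can be eliminated from first-order formulas.

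A program is \emph{open} if its tests and domains are open. It is \emph{closed} if its tests are closed and its domains are compact. A \emph{switching loop} is a closed program
\[
(S_1\cup\dots\cup S_k)^*,\qquad S_i\equiv dx=b_i\,dt+\sigma\,dW\dom H_i ,
\]
in which all equations have the same $\sigma$.

\subsection{Formulas}
\[
\phi,\psi::=\theta\geq0\mid c=k\mid\lnot\phi\mid\phi\wedge\psi\mid\forall x_i\,\phi\mid[\alpha]\phi\mid\Box\phi
\]
The counter $c$ records how many random draws have been made, and $k$ is a numeral. First-order formulas are those without $c$, programs or $\Box$. We write $\ang\alpha\phi$ for $\lnot[\alpha]\lnot\phi$. The formula $\Box\phi$ says that $\phi$ holds in every state. A \emph{sentence} is a Boolean combination of formulas of this form.

\begin{definition}[Strict Formulas]
The strict formulas are generated by
\[
\phi::=O\mid\phi\wedge\phi\mid\phi\vee\phi\mid\exists x_i\,\phi\mid\forall x_i\,(q\leq x_i\leq q'\to\phi)\mid\ang\alpha\phi\mid[\beta]\phi ,
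\]
where $O$ is an open plain first-order formula, $q,q'$ are rational, $\alpha$ is an open program and $\beta$ is a closed program.
\end{definition}

Loops and evolutions in diamonds need not be bounded in any way.

\section{Denotational Semantics}\label{sec:semantics}
\subsection{Definitions}
Fix a sample point $\omega$ outside the countably many null sets of Section~\ref{sec:background}. A \emph{state} is a triple $z=(c,t,x)\in\mathbb N\times[0,\infty)\times\R^n$. In it, $I_w$ denotes $I_w(t)(\omega)$ and $U_k$ denotes $U_k(\omega)$. Each program denotes a relation $\sem\alpha$ on states.
\begin{itemize}
\item Assignments, tests, choice, composition and iteration have their usual relational meaning.
\item The draw $x_i:=*$ sets $x_i$ to $U_c(\omega)$ and increments $c$.
\item The program $dx=b\,dt+\sigma\,dW\dom H$ relates $(c,s,X_s)$ to $(c,s',X_{s'})$ whenever $X$ is a solution on $[s,s']$ whose graph lies in $H$.
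\end{itemize}
Formulas are then evaluated as in dDL. Thus only differential equations advance the clock, and each reads the increments of $W$ from the current time on. As in~\cite{RKN21}, all choices are made after $\omega$ is fixed. Unlike there, an equation may stop at any real time.

A formula is \emph{pathwise valid} if, almost surely, it holds in all states. The truth of a sentence $\Gamma$ depends on $\omega$ alone. The statement $P(\Gamma)\geq p$, for rational $p$, means that $\Gamma$ holds on an event of probability at least $p$. This does not presuppose that $\Gamma$ is measurable.

\subsection{Robust Truth}
The runs of a switching loop $\alpha$ need not form a closed set, since they can chatter. Let $\alpha^\delta$ be $\alpha$ with each domain replaced by its closed $\delta$-neighborhood, and define the relation of \emph{limit runs} by
\begin{equation}\label{eq:limit}
\sem\alpha^+:=\bigcap_{\delta>0}\overline{\sem{\alpha^\delta}} .
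\end{equation}
This is a closed relation containing $\sem\alpha$. A limit run ends where it began or in one of the domains, so $\sem\alpha^+(z)$ is compact. It follows that if $\sem\alpha^+(z)$ lies in an open set, then so does $\sem\alpha^+(A)$ for some neighborhood $A$ of $z$. For a loop with a single equation, continuity of the flow gives $\sem\alpha^+=\sem\alpha$.

For a closed program $\beta$ and a set $G$ of states, define
\begin{align*}
\pre_\beta(G)&:=\{z\mid\sem\beta(z)\subseteq G\}&&\text{for atomic }\beta,\\
\pre_{\beta\cup\gamma}(G)&:=\pre_\beta(G)\cap\pre_\gamma(G),\\
\pre_{\beta;\gamma}(G)&:=\pre_\beta(\pre_\gamma(G)),\\
\pre_\beta(G)&:=\{z\mid\sem\beta^+(z)\subseteq G\}&&\text{for switching loops},\\
\pre_{\beta^*}(G)&:=\bigcup_k\Big(\pre_\beta^k(\emptyset)\cap\bigcap_{j<k}\pre_\beta^j(G)\Big)&&\text{for all other loops}.
\end{align*}

\begin{definition}[Robust Truth]
Robust truth of strict formulas is defined by the same clauses as truth, with one exception. The formula $[\beta]\phi$ is robustly true on $\pre_\beta(G)$, where $G$ is the set on which $\phi$ is robustly true.
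\end{definition}

Robust truth implies truth. Call a loop $\beta^*$ \emph{non-Zeno} if, almost surely, for every state there is a $k$ such that $\beta^k$ has no run from it. A sampled controller with a minimal period and a bounded horizon is an example, and such a controller may change $\sigma$ as it likes. If all loops inside boxes are non-Zeno, then robust truth and truth almost surely coincide. For a switching loop $\alpha$, the formula $[\alpha]O$ is robustly true as soon as safety survives some small enlargement of the initial set, the domains and the unsafe set.

\section{Pathwise Reasoning}\label{sec:pathwise}
The pathwise layer of the calculus derives formulas, and we write $\vdash\phi$ for derivability. Below, $\mathsf M$ ranges over the modalities $[\alpha]$, $\forall x_i$ and $\Box$. The rules are modus ponens and necessitation: from $\phi$ infer $\mathsf M\phi$.

\subsection{Axioms for Formulas}
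\begin{itemize}
\item Propositional tautologies, and the first-order formulas that are valid over $\R$ when $t\geq0$ and the noise symbols are read as free variables.
\item $\mathsf M(\phi\to\psi)\to(\mathsf M\phi\to\mathsf M\psi)$ and $\Box\phi\to\phi$.
\item $\lnot\Box(t\neq q)$ for rational $q\geq0$.
\item $\Gamma\to\mathsf M\Gamma$ for sentences $\Gamma$.
\item $c=k\to\mathsf M(c=k)$, unless $\mathsf M$ is $\Box$ or contains a draw.
\end{itemize}
So from $\vdash\Gamma\wedge\phi\to\psi$ we obtain $\vdash\Gamma\wedge\mathsf M\phi\to\mathsf M\psi$, and likewise for the dual of $\mathsf M$. We refer to this as \emph{monotonicity}. A hypothesis $c=k$ can be carried along in the same way when $\mathsf M$ does not change $c$.

\subsection{Axioms for Programs}
In the following, $F$ is a quantifier-free first-order formula.
\begin{itemize}
\item $[?H]\phi\leftrightarrow(H\to\phi)$,\quad $[\alpha\cup\beta]\phi\leftrightarrow[\alpha]\phi\wedge[\beta]\phi$,\quad $[\alpha;\beta]\phi\leftrightarrow[\alpha][\beta]\phi$.
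\item $[\alpha^*]\phi\leftrightarrow\phi\wedge[\alpha][\alpha^*]\phi$,\quad $\Box(\phi\to[\alpha]\phi)\wedge\phi\to[\alpha^*]\phi$.
\item $F[\theta/x_i]\to[x_i:=\theta]F$,\quad $\ang{x_i:=\theta}\true$.
\item $c=k\wedge F[U_k/x_i]\to[x_i:=*](c=k+1\wedge F)$,\quad $\ang{x_i:=*}\true$.
\end{itemize}

\subsection{Differential Axioms}
Let $S$ be an equation with domain $H$. For rational $q\geq0$ and an integer $N\geq1$, let $S_K$ be the same equation with domain $K\equiv t\leq q\wedge x\in Q_N$.
\begin{itemize}
\item $[S]H$ and $\lnot H\to[S]\phi$.
\item (EX)\quad $K\wedge[S_K]\big(H\wedge x\in\mathrm{int}\,Q_N\wedge(t<q\vee F)\big)\to\ang SF$.
\end{itemize}
Axiom EX holds because a solution that never touches the boundary of $Q_N$ continues until time $q$. It then stays in $H$ and ends in $F$. The pathwise validity of the other axioms is immediate.

\section{Reasoning in Distribution}\label{sec:distribution}
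The second layer derives statements $P(\Gamma)\geq p$. Its structural rules are these.
\begin{itemize}
\item $P(\Gamma)\geq0$. From $\vdash\Gamma$ infer $P(\Gamma)\geq1$.
\item From $\vdash\Gamma\to\Delta$ and $P(\Gamma)\geq p$ infer $P(\Delta)\geq q$ for any $q\leq p$.
\item (AND) From $P(\Gamma)\geq p$ and $P(\Delta)\geq q$ infer $P(\Gamma\wedge\Delta)\geq p+q-1$.
\item (OR) From the same premises and $\vdash\lnot(\Gamma\wedge\Delta)$ infer $P(\Gamma\vee\Delta)\geq p+q$.
\end{itemize}

\subsection{The Supermartingale Rule}\label{sec:doob}
Rule $\ang{'}$ of~\cite{RKN21} adapts a rule of~\cite{Pla11}. Suppose that $\theta\leq\lambda p$ after $\alpha$, and that $\theta\geq0$ and $d_t\theta\leq0$ on the domain of an equation $S$. The rule concludes that $\ang\alpha\ang S\,\theta\geq\lambda$ has probability at most $p$. This fails for nondeterministic $\alpha$. Take
\[
\alpha\equiv x:=0;(u:=1\cup u:=-1),\qquad S\equiv dx=u\,dW,\ du=0\dom|x|\leq2\wedge|u|\leq1,
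\]
with $\theta=2+x$, $\lambda=3$ and $p=2/3$. The premises hold, and $\theta$ can be cut off outside the domain to give it compact support. But $|W|$ almost surely reaches $3/2$, and one of the two choices of $u$ has the matching sign. The probability is therefore $1$. The same happens with any dense countable set of stopping times.

We keep the rule for noise terms only. Let $V$ be a noise term, and let $F$ be a first-order formula in which $x$ is not free. Let $Y$ list their noise symbols, closed under prefixes, and let $|Y|$ be the maximum norm. For integers $N\geq1$ and $R\geq2$ we have the rule
\[
\text{(VILLE)}\quad
\frac{t\leq N\wedge|Y|\leq R\;\to\;V\geq0\wedge d_tV\leq0\wedge\big(V<1\to F\wedge|Y|<R\big)}
{P\big(\Box(t\leq N\to F)\big)\geq1-\Ex V_0}
\]
whose premise must be valid in real arithmetic. The number $\Ex V_0$ is rational. It is found by setting $t$ and all $I_w$ to $0$ and integrating over the $U_k$.

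\subsection{Approximate Differential Invariants}
Let $\alpha$ be a switching loop whose domains $H_i$ lie in $[0,N]\times Q_N$. Write $d^i_t$ for the time differential along its $i$-th equation. The differentials $d_{B,j}$ are the same for all its equations. For a term $\theta$ and a rational $\eps>0$, put
\begin{align*}
\Small&\equiv x\in Q_{N+1}\to\bigwedge_{j\leq m,\ |\gamma|\leq2}|\partial_x^\gamma d_{B,j}\theta|<\eps,\\
\Prem&\equiv\Box\Big(t\leq N\to\Small\wedge\bigwedge_i(H_i\to d^i_t\theta\leq0)\Big).
\end{align*}
Our last axiom is
\[
\text{(ADI)}\qquad P\big(\Prem\to\Box(\theta\leq0\to[\alpha]\,\theta\leq1)\big)\geq1-M\eps .
\]
Here $M=2^{\kappa^\nu}$ with $\kappa=n+m+N+L$. The integer $L\geq1$ is a computed bound, for $t\leq N$, on the entries of $\chi_Nb_i$, of $\chi_N\sigma$, and of the first two $x$-derivatives of $\chi_N\sigma$. The integer $\nu$ is an absolute constant that is fixed in the soundness proof. What matters for completeness is that $M$ does not depend on $\theta$.

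For example, take the equations $dx=\pm dt+dW$ and the term $\theta=x-I_1-t$. Then $d_{B,1}\theta=0$ and $d^i_t\theta\leq0$. So ADI bounds $x$ in terms of $I_1$ and $t$ for all switching patterns, and VILLE bounds $I_1$. In general the noise cannot be cancelled exactly, and $\theta$ only comes close to doing so.

\begin{theorem}[Soundness]\label{thm:sound}
For a sufficiently large absolute constant $\nu$, every derivable formula is pathwise valid and every derivable statement $P(\Gamma)\geq p$ is true. It is decidable whether a given tree is a derivation.
\end{theorem}

\section{Completeness}\label{sec:complete}
\begin{theorem}[Completeness]\label{thm:complete}
Let $\phi$ be a strict formula, $A$ a compact plain first-order formula, and $p$ a rational number. Suppose that the set of $\omega$ for which $\phi$ is robustly true in all states of $c=0\wedge A$ has outer probability greater than $p$. Then
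\[
\vdash P\big(\Box(c=0\wedge A\to\phi)\big)\geq p .
\]
\end{theorem}

For $\phi\equiv[\beta]O$, the conclusion says that the probability that some run of $\beta$ leads from $A$ to the closed set $\lnot O$ is at most $1-p$.

\begin{corollary}[Exact Probabilities]
Suppose in addition that all loops inside the boxes of $\phi$ are non-Zeno, for instance because there are none. Then the sentence $\Box(c=0\wedge A\to\phi)$ is measurable, and its probability is the supremum of its derivable lower bounds.
\end{corollary}
\begin{proof}
Robust truth is truth in this case. The supremum is at least the outer probability by Theorem~\ref{thm:complete}, and at most the inner probability by Theorem~\ref{thm:sound}.\qed
\end{proof}

The proof of Theorem~\ref{thm:complete} has three parts. We first treat events that concern the noise alone, then reduce the safety of a switching loop to such events, and finally reduce all strict formulas to switching loops. The five lemmas are proved in Appendix~\ref{sec:appendix}.

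\subsection{Tubes}
A \emph{tube} is a sentence $\Box(t\leq N\to F)$, where $F$ is first-order and defines an open set of values of $t$ and the noise symbols. Tubes are measurable. A conjunction of tubes is provably equivalent to a tube, and $N$ can always be increased by replacing $F$ with $t>N\vee F$.

\begin{lemma}[Completeness for Tubes]\label{lem:tubes}
If $T$ is a finite disjunction of tubes and $p<\Prob(T)$, then $\vdash P(T)\geq p$.
\end{lemma}

\begin{definition}[Certification]
A sentence $\Gamma$ is \emph{certified on} an event $E$ if for every rational $\eta>0$ there are a finite disjunction of tubes $T$ and a sentence $\Delta$ with
\[
\Prob(E\setminus T)<\eta,\qquad\vdash P(\Delta)\geq1-\eta,\qquad\vdash T\wedge\Delta\to\Gamma .
\]
\end{definition}

Certification has the following properties.
\begin{enumerate}
\item[(a)] If $\Gamma,\Gamma'$ are certified on $E,E'$, then every provable consequence of $\Gamma\wedge\Gamma'$ that is a sentence is certified on $E\cap E'$.
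\item[(b)] If $\Gamma$ is certified on each of $E_1,E_2,\dots$, then it is certified on their union.
\item[(c)] If $\Gamma$ is certified on $E$ and $p<\Prob(E)$, then $\vdash P(\Gamma)\geq p$.
\end{enumerate}
For (a), conjoin the witnesses for $\eta/2$. For (b), choose $r$ so that $E_1,\dots,E_r$ cover the union up to probability $\eta/2$, and take witnesses for $\eta/2r$. Use the disjunction of their $T$'s and the conjunction of their $\Delta$'s. For (c), take $\eta$ with $p+2\eta<\Prob(E)$, and apply Lemma~\ref{lem:tubes} and AND.

\subsection{Switching Loops}
Let $\alpha$ be a switching loop and let $A\neq\emptyset$ and $C$ be compact sets. Choose $N$ so that $A$, $C$ and the domains $H_i$ lie in $[0,N]\times Q_N$. In this subsection, $\Phi$ and the fields $a_i$ are those of~\eqref{eq:ode} for the drifts $b_i$ and the cutoff $\chi_{N+1}$. A hat denotes the preimage of a set under the homeomorphism $(t,\xi)\mapsto(t,\Phi_t(\xi))$.

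\begin{lemma}[Barriers]\label{lem:barrier}
Fix $\omega$, and suppose that no limit run of $\alpha$ leads from $A$ to $C$. Then there is a polynomial $B(t,\xi)$ with rational coefficients such that
\begin{equation}\label{eq:barrier}
B<0\text{ on }\hat A,\qquad B>1\text{ on }\hat C,\qquad\partial_tB+a_i\cdot\nabla B<0\text{ on each }\hat H_i .
\end{equation}
\end{lemma}

The field $B(t,\Phi_t^{-1}(x))$ would be an exact differential invariant, but it is not a term. The next lemma replaces it by one. A finite sum $\sum_wp_w(x)I_w$ is itself an It\^o field, with coefficients $f=\sum_wp_{w0}I_w$ and $h_j=\sum_wp_{wj}I_w$.

\begin{lemma}[Approximation]\label{lem:approx}
Let $u$ be an It\^o field with deterministic $u_0$, whose coefficients are adapted to $W$ alone. There are terms $\theta^r=\sum_wp^r_w(x)I_w$ that converge to $u$, and whose coefficients converge to those of $u$, in the norm of $C^3(Q_{N+1})$, uniformly for $t\leq N$, in probability.
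\end{lemma}

\begin{lemma}[Certification of Loops]\label{lem:loops}
Let $\alpha$ be a switching loop, and let $A\neq\emptyset$ and $O$ be compact and open plain first-order formulas. Then $\Box(A\to[\alpha]O)$ is certified on an event that contains almost every $\omega$ with $\sem\alpha^+(A)\subseteq O$.
\end{lemma}

\subsection{Strict Formulas}
Fix $\omega$. The \emph{facts at $\omega$} are
\begin{itemize}
\item the sentences of Lemma~\ref{lem:loops} for which $\sem\alpha^+(A)\subseteq O$, and
\item the tubes $\Box(t\leq N\to q<U_k<q')$ for which $q<U_k(\omega)<q'$.
\end{itemize}
For any formula $\psi$, let $\Loc(\psi)$ be the set of states $(k,t,x)$ such that
\[
\vdash\Gamma\wedge c=k\wedge O\to\psi
\]
for some finite conjunction $\Gamma$ of facts at $\omega$ and some open plain first-order $O$ containing $(t,x)$. If a compact set of states with counter $k$ lies in $\Loc(\psi)$, then one pair $\Gamma,O$ works for all its points. To see this, take a finite subcover, conjoin the $\Gamma$'s and disjoin the $O$'s.

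\begin{lemma}[Local Provability]\label{lem:local}
If a strict formula $\phi$ is robustly true in a state $z$ at $\omega$, then $z\in\Loc(\phi)$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:complete}]
Let $\Gamma_0$ be $\Box(c=0\wedge A\to\phi)$. Suppose that $\phi$ is robustly true on $c=0\wedge A$ at $\omega$. By Lemma~\ref{lem:local}, compactness and monotonicity, $\vdash\Gamma\to\Gamma_0$ for some finite conjunction $\Gamma$ of facts at $\omega$.

A tube is certified on the event that it is true. So for each $\Gamma$ that arises in this way, Lemma~\ref{lem:loops} and (a) show that $\Gamma_0$ is certified on an event $E_\Gamma$ containing almost every $\omega$ at which the conjuncts of $\Gamma$ are facts. There are only countably many $\Gamma$. By (b), $\Gamma_0$ is certified on $\bigcup_\Gamma E_\Gamma$. Up to a null set, this event contains the set in the hypothesis, so its probability exceeds $p$. Now apply (c).\qed
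\end{proof}

\section{Limits of Axiomatization}\label{sec:limits}
\subsection{Exact Invariants}
One might hope to avoid ADI by a comparison argument. One would run an auxiliary equation on the same noise, prove a pathwise invariant that relates it to the program state, and then bound probabilities for the auxiliary equation alone. In general there is no such invariant. The obstruction is Lie-algebraic, as it is for finite-dimensional filters~\cite{HM82}.

\begin{theorem}[Triviality of Exact Invariants]\label{thm:exact}
Let $n=2$, and let the columns of $\sigma$ be the twenty monomial vector fields of degree at most three. Couple $dx=\sigma\,dW$ with any equation $dy=b'(y)\,dt+\rho(y)\,dW$ that has smooth coefficients on an open set $G\subseteq\R^d$. Let $D\subseteq\R^2$ be open and connected, and let $F\subseteq D\times G$ be relatively closed. Suppose that from each point of $F$, the joint solution almost surely stays in $F$ until it leaves $D\times G$. Then each fiber $F_y=\{x\mid(x,y)\in F\}$ is either finite or equal to $D$.
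\end{theorem}

The clock may be one of the coordinates of $y$. So an invariant that admits all initial points with $|x|\leq1$ admits all points of $D=\{|x|<3\}$, including any unsafe ones. On the other hand, the probability that all solutions from the unit disc stay in $|x|<2$ up to time $q$ tends to $1$ as $q\to0$. By Theorem~\ref{thm:complete}, our calculus derives bounds that tend to $1$ as well.

\subsection{Loops That Switch the Noise}
Definition~\eqref{eq:limit} also makes sense when the equations of a loop have different diffusion coefficients. Completeness cannot be extended to this case.

\begin{theorem}[Incompleteness]\label{thm:undec}
There are a choice $\beta$ of six equations with affine coefficients, one Brownian motion and a common compact domain, an open plain first-order $O$, a computable sequence of rational states $z_l$, and an undecidable recursively enumerable set $Z\subseteq\mathbb N$, with the following properties.
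\begin{enumerate}
\item If $l\notin Z$, then almost surely $\sem{\beta^*}^+(z_l)\subseteq O$.
\item If $l\in Z$, then almost surely some run of $\beta^*$ from $z_l$ ends outside $O$.
\end{enumerate}
Hence no sound calculus with recursively enumerable theorems derives, for every $l\notin Z$, that $[\beta^*]O$ holds in $z_l$ with probability at least $1/2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
We have given a calculus for SDL with path-dependent nondeterminism that derives every strict lower bound on the probability that a strict formula is robustly true on a compact set. Its certificates are polynomials, and its side conditions are decided in real arithmetic. The supermartingale rule and one approximate invariance axiom are the only principles of stochastic analysis that it uses to bound probabilities.

\subsection{Future Work}
Our completeness theorem does not cover safety over unbounded time. Nor does it cover loops in boxes that make unboundedly many controller assignments, even if these leave $\sigma$ unchanged. The constant in ADI is far too large for practical use, and we have no bound on the size of certificates. It also remains to combine the calculus with the definite descriptions and uniform substitution of~\cite{RKN21}.

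\appendix
\section{Proofs}\label{sec:appendix}

\begin{proof}[Theorem~\ref{thm:sound}]
The side conditions are decidable by quantifier elimination. The pathwise layer was treated in Section~\ref{sec:pathwise}, and the structural rules hold for inner probability.

\paragraph{VILLE.}
Let $\tau$ be the first time at which $V\geq1$, or $N$ if that is earlier. Initially $|Y|<R$, and the premise forces $V\geq1$ when $|Y|$ first reaches $R$. So $|Y|\leq R$ on $[0,\tau]$, and $V$ stopped at $\tau$ is a bounded nonnegative supermartingale. Thus $\Prob(V_\tau\geq1)\leq\Ex V_0$. Outside this event, $V<1$ and hence $F$ hold throughout $[0,N]$.

\paragraph{ADI.}
Let $\Phi$, $J$ and $a_i$ be as in~\eqref{eq:ode}, with cutoff $\chi_N$. Write $\tilde\sigma_j$ for the columns of $\chi_N\sigma$, and put $K_t=D^2\Phi_t$. Let $g_j(t,x)$ be the value of $d_{B,j}\theta$. Let $\tau$ be the infimum of the times at which some $|\partial^\gamma_xg_j|$, $|\gamma|\leq2$, exceeds $\eps$ somewhere on $Q_{N+1}$, or $N$ if that is earlier. This is a stopping time, and $\tau=N$ whenever $\Prem$ holds. Define
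\begin{align*}
R_t(\xi)&:=\sum_j\int_0^{t\wedge\tau}g_j(s,\Phi_s(\xi))\,dW^j_s,\\
\Xi&:=2\sup|R|+N\sup|\nabla R|\,\max_i\sup|a_i| ,
\end{align*}
with suprema over $[0,N]\times Q_{N+1}$. We show first that $\theta$ increases by at most $\Xi$ along every run when $\Prem$ holds, and then that $\Ex\,\Xi\leq M\eps$. Markov's inequality then gives the axiom.

Let $\Theta_t(\xi)$ be the value of $\theta$ at $(t,\Phi_t(\xi))$, and let $d^0_t$ be the time differential for zero drift. Let $\mathcal U$ be the relatively open set of $(t,\xi)$ with $t\leq N$ and $\Phi_t(\xi)$ in the interior of $\{\chi_N=1\}$. Fix $\xi$ and $s<s'$. On the event that $\tau=N$ and $[s,s']\times\{\xi\}\subseteq\mathcal U$, It\^o's formula and the local property of stochastic integrals give
\[
(\Theta-R)_{s'}(\xi)-(\Theta-R)_s(\xi)=\int_s^{s'}(d^0_t\theta)(u,\Phi_u(\xi))\,du .
\]
By continuity this holds simultaneously for all such $\xi,s,s'$. Since $\Theta$ and $R$ have continuous $\xi$-derivatives, $\Theta-R$ is $C^1$ on $\mathcal U$ when $\tau=N$.

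Now suppose that $\Prem$ holds. Any run of $\alpha$ has the form $\Phi_t(\xi_t)$, where $(t,\xi_t)\in\mathcal U$ and $\dot\xi=a_i$ while the $i$-th equation is running. We have $\nabla\Theta\cdot a_i=\nabla_x\theta\cdot b_i$ and $d^i_t\theta=d^0_t\theta+\nabla_x\theta\cdot b_i$. So the ordinary chain rule gives
\[
\frac d{dt}(\Theta-R)_t(\xi_t)=d^i_t\theta-\nabla R_t\cdot a_i\leq|\nabla R_t|\,|a_i| .
\]
Integrating over the run proves the first claim, regardless of the number of switches and of how they were chosen.

For the second claim, write $A\lesssim B$ if $A\leq2^{\kappa^{\nu'}}B$ for an absolute constant $\nu'$. Let $\|\cdot\|_q$ be the norm of $L^q(\Prob)$. The Burkholder--Davis--Gundy and Minkowski inequalities give, for $q\geq2$ and an absolute constant $C$,
\begin{equation}\label{eq:bdg}
\Big\|\sup_{s\leq t}\Big|\int_0^sX\,dW^j\Big|\Big\|_q^2\leq Cq^2\int_0^t\|X_s\|_q^2\,ds .
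\end{equation}
For fixed $\xi$, with summation over $j$,
\begin{align*}
dJ&=D\tilde\sigma_jJ\,dW^j,\\
dJ^{-1}&=-J^{-1}D\tilde\sigma_j\,dW^j+J^{-1}(D\tilde\sigma_j)^2\,dt,\\
dK&=\big(D\tilde\sigma_jK+D^2\tilde\sigma_j(J,J)\big)\,dW^j .
\end{align*}
Apply~\eqref{eq:bdg} to each entry, and Gronwall's inequality to the squared norms. The rates that occur are polynomial in $\kappa$. Hence $\sup_t|J|$ and $\sup_t|J^{-1}|$ have $L^{12n}$ norm $\lesssim1$, and $\sup_t|K|$ has $L^{6n}$ norm $\lesssim1$. The integrands of $R$, $\nabla R$ and $\nabla^2R$ are $g_j$, $\nabla g_jJ$ and $\nabla^2g_j(J,J)+\nabla g_jK$. Also, $\nabla(J^{-1})=-J^{-1}KJ^{-1}$. So for each $\xi\in Q_{N+1}$,
\[
\Big\|\sup_t\big(|R|+|\nabla R|+|\nabla^2R|\big)\Big\|_{2n}\lesssim\eps,\qquad
\Big\|\sup_t\big(|J^{-1}|+|\nabla(J^{-1})|\big)\Big\|_{2n}\lesssim1 .
\]
On a convex domain $D$ of diameter $\ell$, a smooth $f$ differs from its mean at $x$ by at most $\frac{\ell^n}{n|D|}\int_D|x-y|^{1-n}|\nabla f(y)|\,dy$ \cite[Lemma~7.16]{GT01}. With H\"older's inequality, this gives $\sup|f|\lesssim\|f\|_{W^{1,2n}}$ on $Q_{N+1}$. Apply this to the entries of $R$, $\nabla R$ and $J^{-1}$, and use Fubini's theorem. We get
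\[
\big\|\sup(|R|+|\nabla R|)\big\|_{2n}\lesssim\eps,\qquad\big\|\sup|J^{-1}|\big\|_{2n}\lesssim1,
\]
now with suprema over both $t$ and $\xi$. Since $|a_i|\lesssim|J^{-1}|$, the Cauchy--Schwarz inequality yields $\Ex\,\Xi\lesssim\eps$. Let $\nu$ be the absolute constant in this last estimate.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:tubes}]
Let $Y$ be the $\R^d$-valued process of all noise symbols in $T$, closed under prefixes. We may assume that all tubes have the same $N$.

\paragraph{One tube.}
Let $T$ say that the graph of $Y$ on $[0,N]$ lies in the open set $F$. Choose $R\geq2$ with $\Prob(T,\ \sup_{t\leq N}|Y_t|<R)>p$. Let $C$ be the compact set of $(t,y)$ with $0\leq t\leq N$ and $|y|\leq R$ for which $(t,y)\notin F$ or $|y|=R$. With probability greater than $p$, the graph of $Y$ on $[0,N+1]$ misses $C$. So there is a smooth compactly supported $\zeta\geq0$, positive on $C$, such that
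\[
p':=\Prob\big(\zeta(s,Y_s)>0\text{ for some }s\leq N+1\big)<1-p .
\]
For $\lambda>0$, let
\[
v(t,y):=1-\Ex\exp\Big(-\lambda\int_t^{N+1}\zeta(s,Y^{t,y}_s)\,ds\Big),
\]
where $Y^{t,y}$ solves the affine equation of $Y$ from $(t,y)$. Since the data are smooth, the Feynman--Kac formula applies without ellipticity~\cite[Section~2.9]{Kry80}. It shows that $v$ is smooth and $d_tv=-\lambda\zeta(1-v)\leq0$. Moreover $v\geq0$ and $\Ex v(0,Y_0)\leq p'$. As $\lambda\to\infty$, $v$ increases to $1$ on $C$, and it does so uniformly by Dini's theorem.

Put $\bar V=(1+\eta)v+\eta(N+1-t)$. Take $\eta>0$ small and then $\lambda$ large. Then $\bar V>0$ and $d_t\bar V<0$ for $t\leq N$ and $|y|\leq R$. Also $\bar V>1$ on $C$, and $\Ex\bar V_0<1-p$. A polynomial $V$ with rational coefficients that is close enough to $\bar V$ in $C^2$ satisfies the same strict inequalities. Now VILLE gives the bound.

\paragraph{Several tubes.}
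Let $F_1,\dots,F_r$ be their open sets. For a path $y\in C([0,N],\R^d)$, let
\[
\mu_j(y):=\inf\{|y'-y_t|\mid t\leq N,\ (t,y')\notin F_j\}\wedge1 .
\]
This function is Lipschitz in $y$, and it is positive exactly when the graph of $y$ lies in $F_j$. By inner regularity, there are a compact set $\mathcal K$ of paths and a rational $\delta>0$ such that $\Prob(Y\in\mathcal K)>p$ and $\max_j\mu_j>3\delta$ on $\mathcal K$. Choose rational times $0=t_0<\dots<t_e=N$ such that paths in $\mathcal K$ oscillate by less than $\delta$ on each $[t_i,t_{i+1}]$.

Cut $\R^d$ into open cubes of side $\delta$. Consider the $l$ diagonal shifts of this grid by multiples of $\delta/l$. For one of them, the probability that some $Y_{t_i}$ lies on a wall is at most $(e+1)d/l$. So we can choose a rational grid such that, with probability greater than $p$, $Y$ is in $\mathcal K$ and avoids the walls at all times $t_i$.

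Paths in $\mathcal K$ that avoid the walls visit only finitely many sequences $(D_0,\dots,D_e)$ of cubes. For each such sequence, form the tube which says that $Y\in D_i$ when $t=t_i$, and that $\mathrm{dist}(Y,D_i)<\delta$ when $t_i\leq t\leq t_{i+1}$. These tubes together have probability greater than $p$. Each allows only values within $3\delta$ of some path in $\mathcal K$, so it implies one of the original tubes by real arithmetic. Any two of them provably exclude each other, by the axioms $\lnot\Box(t\neq t_i)$. Apply the first part to each of them, and add the bounds with OR.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:barrier}]
Extend $a_i$ to negative times by $a_i(0,\cdot)$, and put $v_i=(1,a_i)$. On $[-1,N+2]\times\R^n$, these fields are bounded, uniformly continuous and Lipschitz in $\xi$. Let $\ell$ be a Lipschitz constant and $\mu$ a modulus of continuity. Call an integral curve of $v_i$ a \emph{$\rho$-piece} if it stays at distance less than $\rho$ from $\hat H_i$.

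There is a $\rho\in(0,1/2)$ such that no finite concatenation of $2\rho$-pieces starts in $\hat A$ and ends within $\rho$ of $\hat C$. Otherwise, the images of such concatenations would be runs of $\alpha^\delta$ with $\delta\to0$. By compactness, they would give a limit run from $A$ to $C$.

A \emph{chain} starts in $\hat A$ and consists of finitely many $\rho$-pieces and arbitrary jumps in $\R^{1+n}$. Its cost is the total length of its jumps. Let $g(y)$ be the infimum of the costs of chains that end at $y$. Then $g$ is $1$-Lipschitz, vanishes on $\hat A$, and does not increase along $\rho$-pieces.

Take a chain of cost $\gamma\leq1$. Its pieces have total duration at most $N+2$. Delete the jumps, that is, follow the same fields for the same durations from the same starting point. The time coordinates of the new curve and of the chain differ by at most $\gamma$. By Gronwall's inequality, their space coordinates differ by at most
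\[
\big(\gamma+(N+2)\mu(\gamma)\big)e^{(N+2)\ell}.
\]
If $\gamma$ is less than a suitable $\gamma_0>0$, the total distance is less than $\rho$. The new curve then consists of $2\rho$-pieces, so the chain does not end in $\hat C$. Thus $g\geq\gamma_0$ on $\hat C$.

The function $g$ is differentiable almost everywhere. At such points within distance less than $\rho$ of $\hat H_i$, we have $v_i\cdot\nabla g\leq0$. Let $g_r$ be its mollification at scale $r<\rho$. Then $|g_r-g|\leq r$, and $v_i\cdot\nabla g_r\leq\mu(r)$ on $\hat H_i$. For small $r$, the function
\[
\frac3{\gamma_0}\,g_r-\frac{t+1}{N+1}
\]
therefore satisfies~\eqref{eq:barrier}. So does any polynomial that is close enough to it in $C^1$ on a large box.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:approx}]
Convergence of processes is understood to be uniform on $[0,N]$, in probability. Let $\mathcal A$ be the real span of the $I_w$, including $I_\emptyset$. It is closed under integration against each $W^j$, $0\leq j\leq m$. By It\^o's product rule and induction on the lengths of words, it is an algebra. Its closure $\bar{\mathcal A}$ is therefore closed under the same integrals and, by the Weierstrass theorem, under continuous functions of finitely many members. In particular, $\bar{\mathcal A}$ contains $\psi(t)$ and $\int_0^t\psi\,dW^j$ for continuous $\psi$. By Doob's inequality, it contains $t\mapsto W^j_{t\wedge s}$ for every $s$.

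We claim that $\bar{\mathcal A}$ contains every continuous real process $X$ adapted to $W$. Take a grid $t_0=0<t_1<\dots$ with piecewise linear hat functions $\psi_i$, and put $t_{-1}=0$. As the mesh tends to $0$, the processes $\sum_i\psi_i(t)X_{t_{i-1}}$ converge to $X$. Each $X_{t_{i-1}}$ is a limit in probability of continuous functions of finitely many $W_s$ with $s\leq t_{i-1}$. On the support of $\psi_i$, these $W_s$ equal $W_{t\wedge s}$. This proves the claim.

Now let $\mathcal H$ be the Sobolev space $H^k$ on the interior of $Q_{N+1}$, with $k>3+n/2$. It embeds in $C^3(Q_{N+1})$ and has an orthonormal basis of polynomials. The paths of the coefficients $f,h_j$ of $u$ have compact range in $\mathcal H$, so their finite-dimensional projections converge uniformly. Apply the claim to each coordinate. This gives approximations $f^r,h^r_j$ in $\mathcal H$ of the form $\sum_wp_w(x)I_w$, and we may take the $p_w$ to have rational coefficients. Choose rational polynomials $u^r_0\to u_0$ in $\mathcal H$, and put
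\[
\theta^r:=u^r_0+\int_0^tf^r\,ds+\sum_j\int_0^th^r_j\,dW^j .
\]
This is a term of the required form, with coefficients $f^r,h^r_j$. It converges to $u$ because the $\mathcal H$-valued stochastic integral is continuous for this mode of convergence.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:loops}]
Let $C=(A\cup H_1\cup\dots\cup H_k)\setminus O$, which is compact. For a rational polynomial $B$, let $E_B$ be the event that~\eqref{eq:barrier} holds. It is measurable, since it bounds continuous random fields on fixed compact sets of points $(t,x)$. By Lemma~\ref{lem:barrier} and property (b), it suffices to certify the sentence on each $E_B$. Given $\eta$, put $\eps=\eta/M$, with $M$ the constant of ADI for $\alpha$ and $N$.

For a term $\theta=\sum_wp_w(x)I_w$ with coefficients $f,h_j$, the differentials are
\begin{equation}\label{eq:diffs}
\begin{aligned}
d_{B,j}\theta&=h_j+\sigma_j\cdot\nabla\theta,\\
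d^i_t\theta&=f+b_i\cdot\nabla\theta+\sum_j\Big(\tfrac12\nabla^2\theta(\sigma_j,\sigma_j)+\sigma_j\cdot\nabla h_j\Big).
\end{aligned}
\end{equation}
Consider the It\^o field $u_t(x):=B(t,\Phi_t^{-1}(x))$. Apply the It\^o--Wentzell formula to the identity $u_t(\Phi_t(\xi))=B(t,\xi)$, and compare martingale parts and drifts. Near $Q_{N+1}$, where the cutoff is $1$, this shows that the right-hand sides of~\eqref{eq:diffs} for $u$ equal
\[
0\qquad\text{and}\qquad(\partial_tB+a_i\cdot\nabla B)(t,\Phi_t^{-1}(x)).
\]
Let $\theta^r$ be the terms of Lemma~\ref{lem:approx} for $u$. On $Q_{N+1}$, uniformly for $t\leq N$ and in probability, we get $\theta^r\to u$ and $d_{B,j}\theta^r\to0$ in $C^2$. Likewise $d^i_t\theta^r$ converges uniformly to the second expression. For $\theta=\theta^r$, let $T$ be the sentence
\[
\Box\Big(t\leq N\to\forall x\Big[\Small\wedge(A\to\theta<0)\wedge(C\to\theta>1)\wedge\bigwedge_i(H_i\to d^i_t\theta<0)\Big]\Big).
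\]
It is a tube, because it imposes strict inequalities on compact sets. On $E_B$, the inequalities~\eqref{eq:barrier} hold with a positive random margin. Hence $\Prob(E_B\setminus T)<\eta$ for large $r$.

Fix such an $r$, and let $\Delta$ be the sentence in ADI for $\theta$ and $\eps$. Then $\vdash P(\Delta)\geq1-\eta$. Real arithmetic gives $\vdash T\to\Prem$, and so
\[
\vdash T\wedge\Delta\wedge A\to[\alpha]\,\theta\leq1 .
\]
The axioms $[S_i]H_i$ and loop induction give $\vdash A\to[\alpha](A\vee H_1\vee\dots\vee H_k)$. Under $T$, the two postconditions together imply $O$. By monotonicity, $\vdash T\wedge\Delta\to\Box(A\to[\alpha]O)$.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:local}]
The sets $\Loc(\psi)$ grow under provable implication, and $\Loc(\psi)\cap\Loc(\psi')\subseteq\Loc(\psi\wedge\psi')$. We first prove two claims for an arbitrary formula $\psi$, each by induction on the program. In each case, $k$ is the counter of $z$.
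\begin{enumerate}
\item[(i)] If $\beta$ is closed and $z\in\pre_\beta(\Loc(\psi))$, then $z\in\Loc([\beta]\psi)$.
\item[(ii)] If $\alpha$ is open and has a run from $z$ into $\Loc(\psi)$, then $z\in\Loc(\ang\alpha\psi)$.
\end{enumerate}

\paragraph{Assignments and draws.}
Let $\Gamma,O$ witness that the successor of $z$ lies in $\Loc(\psi)$. For $x_i:=\theta$, the formula $O[\theta/x_i]$ is a neighborhood of $z$. The assignment axioms and monotonicity give both claims. For $x_i:=*$, choose rationals $q<U_k(\omega)<q'$ and a neighborhood $O'$ of $z$, contained in some $t\leq N$, such that $O'\wedge q<U_k<q'$ implies $O[U_k/x_i]$. Add the fact $\Box(t\leq N\to q<U_k<q')$, and use the axioms for draws.

\paragraph{Tests, choice and composition.}
An open test that succeeds at $z$ succeeds near $z$. A closed test either fails near $z$, or succeeds at $z$, in which case $z\in\Loc(\psi)$. Choice and composition follow from their axioms and the induction hypothesis, since $\pre$ is monotone.

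\paragraph{Switching loops in (i).}
The compact set $\sem\beta^+(z)$ lies in $\Loc(\psi)$, so one pair $\Gamma,O$ works for all of it. There is a rational closed box $A$, a neighborhood of $z$, with $\sem\beta^+(A)\subseteq O$. Then $\Box(A\to[\beta]O)$ is a fact at $\omega$. Together with $\Gamma$, $c=k$ and $A$, it proves $[\beta]\psi$.

\paragraph{Other loops.}
By the induction hypothesis and unfolding, (ii) follows from $\ang\alpha^j\psi\to\ang{\alpha^*}\psi$. In the same way, (i) follows from $\emptyset\subseteq\Loc(\false)$ and the derivable implication $[\beta]^l\false\wedge\bigwedge_{j<l}[\beta]^j\psi\to[\beta^*]\psi$.

\paragraph{Equations in (i).}
Let $S$ have the compact domain $H$. If $z\notin H$, use $\lnot H\to[S]\psi$. Otherwise $\sem S(z)=\sem{S^*}(z)=\sem{S^*}^+(z)$. The case of switching loops gives $z\in\Loc([S^*]\psi)$, and unfolding twice gives $z\in\Loc([S]\psi)$.

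\paragraph{Equations in (ii).}
Let $S$ have the open domain $H$, and let $\Gamma,O$ witness that the run ends in $\Loc(\psi)$. Since $H$ and $O$ are open, we can prolong the run slightly so that it has positive duration and ends at a rational time $q$. Choose $N$ so that it stays in the interior of $Q_N$, and form $K$ and $S_K$ as in EX. The states that $S_K$ reaches from $z$ are exactly the states of this run. They lie in the open set
\[
G\equiv H\wedge x\in\mathrm{int}\,Q_N\wedge(t<q\vee O).
\]
So $z\in\Loc([S_K]G)$ by (i). Also $K$ is a neighborhood of $z$. Now EX gives $z\in\Loc(\ang SO)$, and monotonicity gives $z\in\Loc(\ang S\psi)$.

\paragraph{Formulas.}
We finish by induction on $\phi$. Atoms, conjunction and disjunction are immediate, and the modalities are covered by (i) and (ii). For $\exists x_i\,\phi$, let $\Gamma,O$ work at a witness. Then $\exists x_i\,O$ is open and contains $z$, and monotonicity applies. For a bounded universal quantifier, let $\Gamma,O$ work on the whole compact segment of states in question. Then $\forall x_i\,(q\leq x_i\leq q'\to O)$ is open and contains $z$, and monotonicity applies again.\qed
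\end{proof}

\begin{proof}[Theorem~\ref{thm:exact}]
The columns of $\sigma$ generate the Lie algebra $\mathfrak g$ of all polynomial vector fields on $\R^2$. Indeed,
\begin{gather*}
[x_1^2\partial_1,x_1^k\partial_1]=(k-2)x_1^{k+1}\partial_1,\qquad[x_1^k\partial_1,x_1\partial_2]=x_1^k\partial_2,\\
[x_1^k\partial_2,x_2^{l+1}\partial_2]=(l+1)x_1^kx_2^l\partial_2,
\end{gather*}
and the same holds with the two indices exchanged.

By the support theorem~\cite{SV72}, applied after a cutoff, $F$ contains every smoothly controlled trajectory in $D\times G$ that starts in $F$. Letting the controls grow, we see that $F$ is invariant under the local flows of the fields $\pm(\sigma_j(x),\rho_j(y))$. Being closed, it is invariant under the local flows of all fields in the Lie algebra $\hat{\mathfrak g}$ that they generate. This algebra projects onto $\mathfrak g$.

Fix $y$. The fields of $\hat{\mathfrak g}$ whose second component vanishes at $y$ form a subspace of codimension at most $d$. Its projection $\mathfrak h\subseteq\mathfrak g$ also has codimension at most $d$, and the local flows of $\mathfrak h$ preserve $F_y$. If the values of $\mathfrak h$ span $\R^2$ at a point of $F_y$, then that point is interior. So they fail to span at every boundary point of $F_y$ in $D$.

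Suppose that there were $d+1$ boundary points. Evaluation at them maps $\mathfrak g$ onto $(\R^2)^{d+1}$, by interpolation. It maps $\mathfrak h$ into a subspace of codimension at least $d+1$, which is impossible. Hence the boundary is finite. Since $D$ minus a finite set is connected and $F_y$ is closed, $F_y$ is finite or equal to $D$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:undec}]
Fix a deterministic two-counter machine for which the set $Z$ of $l$ such that it halts on input $(l,0)$ is undecidable~\cite{Min67}. Each edge of its control graph increments a counter, decrements one, tests one for being zero or nonzero, or does nothing. We may assume that the halting vertex has a single edge, which enters it and is always taken from its other end.

\paragraph{The program.}
The variables are $p\in\R^3$ and $(u_i,v_i,f_i)$ for $i=1,2$. Write $y=(p,u_1,v_1,u_2,v_2)$, and let $\vartheta_i$ be a continuous angle of $(u_i,v_i)$. One equation does nothing, and three add $dW$ to one coordinate of $p$. The last two are
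\[
du_i=-\tfrac12u_i\,dt-v_i\,dW,\qquad dv_i=-\tfrac12v_i\,dt+u_i\,dW,\qquad df_i=\tfrac12f_i\,dt-f_i\,dW .
\]
These add $dW$ to $\vartheta_i$. All six equations preserve $u_i^2+v_i^2$ and $f_ie^{\vartheta_i}$. We represent the counter value $n_i$ by $\vartheta_i=2\pi n_i$.

Embed the control graph in $\R^3\times S^1\times S^1$, semialgebraically over $\mathbb Q$, so that all vertices have $(u_i,v_i)=(1,0)$. Along an edge that increments or decrements counter $i$, let $\vartheta_i$ change monotonically by $2\pi$ or $-2\pi$. Along other edges, let it be constant. Give a zero test on counter $i$ the guard $f_i\geq1/2$, and a nonzero test the guard $f_i\leq1/4$. Other edges have no guard.

Let $\eta>0$ be a small rational. The common domain says that $t\leq1$, that $0\leq f_1,f_2\leq2$, and that $y$ is within $\eta$ of some edge whose guard holds. Let $O$ say that $y$ is farther than $\eta$ from the halting vertex. In $z_l$, let $c=t=0$, let $y$ be the initial vertex, let $f_2=1$, and let $f_1$ be a rational within one percent of $e^{-2\pi l}$. We take the initial angles to be $2\pi l$ and $0$.

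\paragraph{The case $l\notin Z$.}
The embedded graph is a retract of a neighborhood. For small $\eta$, the retraction is defined within $2\eta$ of the graph, and moves those points as little as we wish. Let $\delta\leq\eta$ be small, depending on $l$. Consider a run with $\delta$-enlarged domain that starts within $\delta$ of $z_l$. Along it, $f_ie^{\vartheta_i}$ is within two percent of $1$. Retract its $y$-component to the graph, and prefix a short path so that it starts at the initial vertex.

Whenever this path is at a vertex, $\vartheta_i$ is close to $2\pi n_i$ for an integer $n_i$. We have $n_i\geq0$, because $f_i\leq2+\delta$. So each visit to a vertex determines a configuration of the machine. The configuration changes only when the path traverses a whole edge, and then it changes by the effect of that edge or its reverse. At the midpoint of a test edge, $y$ is far from all other edges. The guard therefore holds up to $\delta$, which forces the test to be true of $n_i$.

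Thus every traversal is a step of the machine or a reversed step. By determinism, neither changes whether a configuration eventually halts. So the path never enters the final edge, and for small $\eta$ the run stays at distance at least $2\eta$ from the halting vertex. Hence all limit runs end in $O$.

\paragraph{The case $l\in Z$.}
The halting computation traces a path in the coordinates $(p,\vartheta_1,\vartheta_2)$ that ends at the halting vertex. The corresponding states satisfy the spatial constraints of the domain with room to spare. So we may replace it by a nearby path made of finitely many axis-parallel segments. Give each segment its own time interval in $[0,1]$.

Almost surely, $W$ has infinite positive and negative variation on every interval. Hence, for any real $s$ and any $\eps>0$, the interval contains finitely many non-overlapping subintervals on which $W$ oscillates by less than $\eps$, and whose increments have the sign of $s$ and sum to $s$. The last subinterval is shortened to make the sum exact. Run the appropriate equation on these subintervals, and the idle equation between them. This follows each segment with overshoot at most $\eps$. For small $\eps$, the resulting run stays in the domain and ends outside $O$.

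A calculus as in the last sentence of the theorem would enumerate the complement of $Z$, which is impossible.\qed
\end{proof}

\end{document}
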